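# SINKHORN JKO SCHEMES WITH ESTIMATED COSTS HAVE NO EFFECTIVE GROUND GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Is the averaged flow of a JKO scheme with a noisy ground cost the exact flow of some other cost? For Wasserstein penalties with a random Mahalanobis metric it is: only the harmonic mean of the metric survives averaging. For Sinkhorn penalties, at every positive regularization, the entire law survives. Supports of $d+1$ points determine the law of a regular random metric on $\mathbb R^d$, and supports of $d$ points do not. On any fixed finite support, the drift is comparable to the estimator's bias plus its mean squared error plus a tail term, so these cannot cancel. Every state-independent estimator from $B$ observations therefore has local worst-case drift of order at least $1/B$. We determine the sharp constant and prove the same order along a single generic trajectory. Removing the leading drift requires negative weights or a cost that depends on the state.

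## 1 INTRODUCTION

A scheme that follows the wrong flow may still follow the right flow for a different geometry. Anonymous (2026) studies Jordan–Kinderlehrer–Otto (JKO) steps (Jordan et al., 1998) whose ground cost is re-estimated from $B$ fresh observations. The small-step limit has a drift of order $1/B$, and one term of its coefficient is linear in the estimator's bias. The user controls that bias, for instance through shrinkage or the covariance divisor. *Is there an effective ground geometry, and can an estimator be tuned so that it equals the population geometry?*

For the Wasserstein distance with cost $(z-z')^\top G(z-z')$, both answers can be yes. The velocity $-G^{-1}\nabla(\delta F/\delta\mu)$ is linear in $G^{-1}$, so the effective metric is $(\mathbb E\widehat G^{-1})^{-1}$. If $G^{-1}$ is a covariance plus a ridge, the unbiased sample covariance gives zero drift at every $B\ge2$.

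For the finite-support Sinkhorn penalties of Anonymous (2026), both answers are no. We prove three results:

- **Recovery of the law.** The averaged dynamics determine the whole distribution of a regular random Mahalanobis metric. The exact number of support points needed is $d+1$, or $d$ under trace normalization (Theorem 1).
- **No cancellation.** On every fixed support, drift is bounded above and below by bias plus mean squared error plus a tail term (Theorem 3). For estimators in a compact set, one generic trajectory already detects this (Theorem 6).
- **An information bound for drift.** The local minimax drift is asymptotic to $\gamma/B$, where $\gamma>0$ is determined by the Fisher information and the transport tensor (Theorem 4). For two points, $\gamma$ has a closed form (Proposition 5).

**Relation to existing work.** Anonymous (2026) computes the drift of a given estimator, shows that its plan-motion part can be nonzero, and notes that other terms may cancel it relative to the population flow. We bound the total drift, for all estimators.

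The local tensor of the Sinkhorn divergence (Feydy et al., 2019) is due to Lavenant et al. (2024). Later work treats its gradient flows (Hardion & Lavenant, 2025), small regularization (Mordant & Xu, 2026), Gaussian states (Brugnerotto et al., 2026), and inference from sampled measures (Saidi et al., 2026), with a deterministic cost. Inverse optimal transport recovers one cost from a coupling (Peyré et al., 2026). Here a distribution of costs is recovered from an averaged field.

Estimators confined to a set generally cannot be unbiased at its extreme points (Hoeffding, 1984; Somekh-Baruch et al., 2016). Our lower bounds use this classical principle. The new ingredient is that every Sinkhorn mobility is exposed, with quadratic growth, by an explicit linear functional. The counterexamples in Theorem 1 adapt the Fourier construction for failures of the Cramér–Wold theorem (Bélisle et al., 1997; Cuesta-Albertos et al., 2007).

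## 2 THE MOBILITY AND THE AVERAGED MODEL

Fix $n\ge2$ and $\varepsilon>0$. Let $\Delta$ be the open probability simplex, $\overline\Delta$ its closure, and $\mathbb R^n_0$ its tangent space. Let $\mathcal C$ consist of the symmetric costs $C$ with zero diagonal whose kernel $K_C=(e^{-C_{ij}/\varepsilon})_{ij}$ is positive definite. This is an open subset of $\mathbb R^{n(n-1)/2}$. It contains every Mahalanobis cost on distinct points (Lemma 9). Put

$$T_C(a,b)=\min_{\pi\in\Pi(a,b)}\langle C,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi\|a\otimes b),\qquad S_C(a,b)=T_C(a,b)-\tfrac12T_C(a,a)-\tfrac12T_C(b,b).$$

A step from $a$ selects the nearby minimizer of $F_t(b)+S_C(b,a)/(2\tau)$.

**The mobility.** The optimal plan from $a$ to itself is $\pi_{ij}=u_iK_{ij}u_j$, where $u_ih_i=a_i$ and $h=Ku$. Set $D=\operatorname{diag}(a)$ and $P=D^{-1}\pi$. For $\xi\in\mathbb R^n_0$, Lavenant et al. (2024, Theorem 3.3 and Remark 3.4) prove

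$$S_C(a+t\xi,a)=\tfrac{\varepsilon}{2}t^2\,\xi^\top(I-P^2)^{-1}PD^{-1}\xi+o(t^2),$$

with the inverse taken modulo constants. Call this quadratic form $A_C(a)$. Its inverse on $\mathbb R^n_0$ is the *mobility*

$$M_C(a)=\tfrac2\varepsilon\,(D\pi^{-1}D-\pi),\qquad [M_C(a)]_{ij}=\tfrac2\varepsilon\{h_i(K^{-1})_{ij}h_j-u_iK_{ij}u_j\}.\tag{1}$$

The step equals $a-\tau M_C(a)\nabla F_t(a)+O(\tau^2)$. The second formula extends $M_C$ to $\overline\Delta$, where it remains positive definite on $\mathbb R^n_0$ (Lemma 8).

**Estimated costs.** An estimate is a random $\widehat C\in\mathcal C$ whose law does not depend on the state. Its averaged flow is

$$\dot{\bar x}_t=-\overline M(\bar x_t)\nabla F_t(\bar x_t),\qquad \overline M=\mathbb EM_{\widehat C}.\tag{2}$$

Under independent refreshment and uniform regularity, (2) is the small-step limit of the scheme (Anonymous, 2026, Theorem 5). Our statements concern (2) directly.

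**Drift.** Let $\mathcal X$ be the space of continuous symmetric matrix fields $N$ on $\overline\Delta$ with $N\mathbf 1=0$. Define

$$\|N\|_C=\sup_{a\in\Delta}\ \sup_{V\in\mathbb R^n_0\setminus\{0\}}\frac{|V^\top N(a)V|}{V^\top M_C(a)V},\qquad \delta(\widehat C;C)=\|\overline M-M_C\|_C.\tag{3}$$

Thus $\delta$ is the largest relative velocity error over states and energies, measured in the population metric. The field $\overline M$ is finite exactly when $\mathbb E\operatorname{tr}K_{\widehat C}^{-1}<\infty$. Otherwise we set $\delta=\infty$. The symbols $\lesssim$ and $\asymp$ hide constants that never depend on the estimator.

## 3 WHAT THE AVERAGED FLOW RETAINS

A positive definite $d\times d$ matrix $G$ gives distinct points $z_i\in\mathbb R^d$ the cost $C_{ij}=(z_i-z_j)^\top G(z_i-z_j)$. Call the law of $G$ *regular* if $G$ is bounded and $\|G^{-1}\|$ has all moments. Inverse sample covariances with a fixed ridge are regular whenever the features have all moments, with or without trace normalization.

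Two laws are *$n$-equivalent* if their averaged mobilities agree on every support of $n$ distinct points. Equivalently, they give the same flow (2) on each such support for every energy.

**Theorem 1 (Recovery of the law).** *Fix $\varepsilon>0$ and $d\ge1$.*

1. *Two regular laws that are $(d+1)$-equivalent are equal. It suffices to compare one entry of $\overline M$ at the uniform state of each support.*
2. *There are two mutually singular, compactly supported laws that are $n$-equivalent for every $n\le d$.*
3. *For $d\ge2$ and laws on $\{\operatorname{tr}G=d\}$, both statements hold with $d+1$ and $d$ replaced by $d$ and $d-1$.*

The Wasserstein flow retains $d(d+1)/2$ numbers from the law of $G$, whereas the Sinkhorn flows retain all of it. The mechanism is the inverse kernel in (1). On a long, nearly straight chain $z_0,\dots,z_d$, its corner entry is dominated by $\pm K_{01}K_{12}\cdots K_{d-1,d}$. This product equals $e^{-\operatorname{tr}(SG)/\varepsilon}$, where $S=\sum_i(z_i-z_{i-1})(z_i-z_{i-1})^\top$ can have full rank. Its expectation is a Laplace transform of the law. Appendix B separates this term from the others.

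## 4 AN EXACT SEPARATION OF BIAS AND VARIANCE

We now fix the support and allow arbitrary costs in $\mathcal C$. Along an edge of the simplex, the nonlinear part of the mobility can be computed exactly.

**Lemma 2 (Edge identity).** *Fix $i\ne j$. Put $k=K_{ij}$ and $m(p)=\frac\varepsilon2[M_C(pe_i+(1-p)e_j)]_{ii}$, and define*

$$\omega=1+(1-k^2)(K^{-1})_{ii},\qquad y_s=\frac{2}{1+\sqrt{1+4s(k^{-2}-1)}}.$$

*Then, with $s=p(1-p)$,*

$$\omega=2+m(1)-m(0),\qquad s\,\omega\,y_s=m(p)-p\,m(1)-(1-p)\,m(0).\tag{4}$$

*The map $C_{ij}\mapsto y_{1/4}$ is a diffeomorphism from $(0,\infty)$ onto $(0,1)$, and $y_{3/16}=\chi(y_{1/4})$ for a smooth function $\chi$ with $\chi''<0$.*

For a variable cost $X$, write $\omega_{ij}(X)$ and $y_{ij}(X)$ for $\omega$ and $y_{1/4}$. Fix a reference $C$, abbreviate $y^0_{ij}=y_{ij}(C)$, and set

$$\begin{aligned}\psi_{ij}(X)&=\omega_{ij}(X)\,\{y_{ij}(X)-y^0_{ij}\},\\ \Phi(X)&=\sum_{i<j}\omega_{ij}(X)\big\{\chi(y^0_{ij})+\chi'(y^0_{ij})(y_{ij}(X)-y^0_{ij})-\chi(y_{ij}(X))\big\}.\end{aligned}\tag{5}$$

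By (4) at $p=1/4$ and $p=1/2$, each of these functions equals $\ell(M_X-M_C)$ for a bounded linear functional $\ell$. Their expectations are therefore controlled by the drift. Since $\chi''<0$ on a bounded interval and $\omega_{ij}\ge1$,

$$\Phi(X)\ \gtrsim\ \sum_{i<j}\omega_{ij}(X)\{y_{ij}(X)-y^0_{ij}\}^2\ \gtrsim\ \min\{|X-C|^2,1\}\qquad(X\in\mathcal C).\tag{6}$$

**Theorem 3 (No cancellation).** *Suppose the closed ball of radius $r>0$ about $C$ lies in $\mathcal C$. For every estimate $\widehat C$, with $Z=\widehat C-C$,*

$$\delta(\widehat C;C)\ \asymp\ \big|\mathbb E[Z\mathbf 1_{|Z|\le r}]\big|+\mathbb E\big[|Z|^2\mathbf 1_{|Z|\le r}\big]+\mathbb E\big[\operatorname{tr}K_{\widehat C}^{-1}\,\mathbf 1_{|Z|>r}\big].\tag{7}$$

*The constants depend on $n,\varepsilon,r,C$ and are locally uniform in $C$. Moreover, if $\overline M=\lambda M_C$ for some $\lambda>0$, then $\widehat C=C$ almost surely.*

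Changing $\varepsilon$ in (1) amounts to rescaling the cost and time. Hence the averaged mobility of a nonconstant estimate is not the Sinkhorn mobility of any cost, at any regularization or speed. Equation (7) also excludes cancellation by rare extreme estimates.

The dependence on regularization can be seen within one Gaussian family. For $\mathcal N(\mu,v)$ and cost $(z-z')^2/w$, the mobilities of $\mu$ and $v$ are $w$ and $4w\sqrt{v^2+\varepsilon^2w^2/16}$, by rescaling Lavenant et al. (2024, Theorem 6.1). Both are linear in $w$ at $\varepsilon=0$. For $\varepsilon>0$ the second is strictly convex, so a nonconstant estimate of $w$ cannot make both unbiased.

### 4.1 The smallest achievable drift

Let $B$ observations be drawn independently from $P_\vartheta$. Assume this finite-dimensional model is differentiable in quadratic mean at an interior point $\vartheta_\star$, with nonsingular Fisher information $\mathcal I$. Let the population cost $C(\vartheta)\in\mathcal C$ be continuously differentiable, with value $C^\star$ and Jacobian $J$ at $\vartheta_\star$. The efficient covariance is $\Sigma_\star=J\mathcal I^{-1}J^\top$.

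Let $\mathcal T\subset\mathcal X$ be the closed convex cone generated by $\{M_X-M_{C^\star}:X\in\mathcal C\}$. With $p,q$ indexing cost coordinates, define

$$\Omega=\tfrac12\sum_{p,q}(\Sigma_\star)_{pq}\,\partial_p\partial_qM_C\big|_{C=C^\star},\qquad \gamma=\inf_{N\in\mathcal T}\|\Omega+N\|_{C^\star}.\tag{8}$$

Write $\delta_B(\vartheta)$ for $\delta(\widehat C_B;C(\vartheta))$ under $P_\vartheta$.

**Theorem 4 (Sharp information bound for drift).** *We have $\gamma\gtrsim\operatorname{tr}\Sigma_\star$, so $\gamma>0$ whenever $J\neq0$. For every sequence of possibly randomized estimators and every neighborhood $U$ of $\vartheta_\star$,*

$$\liminf_{B\to\infty}\ B\sup_{\vartheta\in U}\delta_B(\vartheta)\ \ge\ \gamma.\tag{9}$$

*Conversely, suppose some estimator with values in a compact subset of $\mathcal C$ has an error $Z$ satisfying, uniformly near $\vartheta_\star$,*

$$B\,\mathbb E_\vartheta Z\to\beta(\vartheta),\qquad B\,\mathbb E_\vartheta ZZ^\top\to\Sigma(\vartheta),\qquad B\,\mathbb E_\vartheta|Z|^3\to0,\tag{10}$$

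*with $\beta,\Sigma$ continuous and $\Sigma(\vartheta_\star)=\Sigma_\star$. Then, for each $\eta>0$, some estimator and some neighborhood $U$ satisfy $\limsup_B B\sup_U\delta_B\le\gamma+\eta$.*

Condition (10) asks for an efficient estimator with the usual moment expansion. For Gaussian features and a cost that is smooth in their covariance, the delta method gives it for the plug-in estimator, reset to $C^\star$ outside a fixed small ball. The lower bound needs no such condition.

**Proposition 5 (The two-support constant).** *For $n=2$ and off-diagonal population cost $g^\star>0$,*

$$\gamma=\frac{\Sigma_\star}{\varepsilon^2\,(3+e^{-2g^\star/\varepsilon})}.\tag{11}$$

This is the model of Anonymous (2026, Proposition 4). The unavoidable relative velocity error lies between one quarter and one third of the efficient variance of $\widehat g/\varepsilon$.

## 5 FROM THE AVERAGED FIELD TO A SINGLE TRAJECTORY

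The norm (3) ranges over all states and energies, while a run visits only one path. Some paths detect nothing, such as one that rests at a critical point of the energy. Generic paths detect both bias and variance.

In this section the law of $\widehat C$ is constant in time. The gradient $\nabla F_t(a)\in\mathbb R^n_0$ is jointly continuous and is locally Lipschitz in $a$, uniformly in $t\in[0,T]$. Let $x^C$ be the flow for a deterministic cost $C$. All flows have the same initial state.

**Theorem 6 (One generic path suffices).** *Let $\mathcal K\subset\mathcal C$ be compact, with $C^\star$ in its interior. There is an open set $\mathcal O\subset C^1([0,T];\Delta)$, with $\mathcal O\cap C^k$ dense in $C^k([0,T];\Delta)$ for every integer $k\ge1$, that has the following property. For every energy and initial state with $x^{C^\star}\in\mathcal O$, there is $\rho>0$ such that*

$$\min\Big\{\rho,\ \sup_{t\le T}|\bar x_t-x^C_t|\Big\}\ \asymp\ |\mathbb E\widehat C-C|+\mathbb E|\widehat C-C|^2,\tag{12}$$

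*uniformly over $C$ near $C^\star$ and all $\mathcal K$-valued estimates. The left side is defined to be $\rho$ once the paths separate by $\rho$.*

Every $C^1$ curve is the population path of a time-dependent linear energy, so every curve in $\mathcal O$ occurs. In the model of Section 4.1, combining (12) with the local minimax theorem for squared loss (Appendix C.3) gives a worst-case trajectory error of order at least $\operatorname{tr}\Sigma_\star/B$.

### 5.1 Which corrections remain possible

Averaging several endpoints with nonnegative weights gives the mean velocity of a randomized estimator, which selects each cost with probability equal to its weight. Theorem 4 therefore covers such ensembles, along with shrinkage and bootstrap corrections of the cost. The split-sample correction of Anonymous (2026) has weights $(2,-\frac12,-\frac12)$. A negative weight is necessary for any such average of state-independent solves to reach drift $o(1/B)$ locally uniformly.

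The other possibility is to let the cost depend on the state.

**Proposition 7 (Effective cost at one state).** *For fixed $a\in\Delta$, the map $C\mapsto M_C(a)$ is a diffeomorphism from $\mathcal C$ onto an open set of positive definite forms on $\mathbb R^n_0$. Its inverse is explicit.*

Suppose the full-batch and half-batch estimates are close enough to $C^\star$. Then a unique cost has mobility $2M_{\widehat C}(a)-\frac12M_{\widehat C^{(1)}}(a)-\frac12M_{\widehat C^{(2)}}(a)$ at the current state. One proximal solve with that cost has the same velocity as the three-solve correction.

**Scope and remaining questions.** The theorems concern finite supports and fixed $\varepsilon$, and their constants need not be uniform as $\varepsilon\to0$ or $n\to\infty$. The bound (9) applies in particular to Mahalanobis estimators, but attainment is proved in the class of all $\mathcal C$-valued estimators. Theorem 6 does not decide whether a prescribed path is generic.

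## 6 CONCLUSION

A random Mahalanobis metric averages to a single metric in Wasserstein dynamics. In Sinkhorn dynamics its whole law remains visible, and no deterministic cost reproduces the averaged flow. The drift controls the estimator's mean squared error, so Fisher information limits how small it can be. The $1/B$ drift can be reduced to the constant (8) by choosing the estimator, and going further requires signed weights or state-dependent costs.

## REPRODUCIBILITY STATEMENT

Appendices A–D contain the proofs, none of which uses numerical computation. Beyond textbook analysis and probability, they rely on the tensor formula quoted in Section 2 and the minimax theorem quoted in Appendix C.3.

## A REGULARITY OF THE MOBILITY

**Lemma 8.** *The map $(a,C)\mapsto M_C(a)$ is real analytic on $\overline\Delta\times\mathcal C$, in the sense that it extends analytically near each point. Each $M_C(a)$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. Moreover,*

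$$\sup_a|M_C(a)|\le L_{n,\varepsilon}\operatorname{tr}K_C^{-1},\qquad \tfrac\varepsilon2[M_C(a)]_{ii}\ge a_i(K_C^{-1})_{ii}-1.\tag{13}$$

*For fixed $a\in\Delta$, the scaling $u$ is analytic in $K$ near $I$, and each of its $K$-derivatives is bounded on $\{K_C:C\in\mathcal C\}$.*

*Proof.* Let $K$ range over the compact set of positive semidefinite matrices with unit diagonal and nonnegative entries. Any solution $u\ge0$ of $u_i(Ku)_i=a_i$ satisfies $u_i^2\le a_i$. On the support of $a$, these equations characterize the unique minimizer of the strictly convex coercive function $\frac12u^\top Ku-\sum a_i\log u_i$. The solution thus exists and is unique. Boundedness and uniqueness make it continuous in $(a,K)$.

If $a>0$, or if all entries of $K$ are positive, then $h=Ku>0$. The Jacobian of the equations is

$$\operatorname{diag}(h)\{I+\operatorname{diag}(u/h)K\}.$$

It is invertible, because a product of two positive semidefinite matrices has nonnegative eigenvalues. The analytic implicit-function theorem and compactness give the regularity claims.

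Writing $\circ$ for the entrywise product, put $W=V\circ h-K(V\circ u)$. Expanding and using $u_ih_i=a_i$ gives

$$\tfrac\varepsilon2V^\top M_C(a)V=W^\top K^{-1}W+\sum_{i,j}\pi_{ij}(V_i-V_j)^2.$$

Constant vectors make this zero. Conversely, if it is zero, $V$ equals a constant $c$ on the support of $a$. Then $W=(V-c\mathbf 1)\circ h=0$, so $V=c\mathbf 1$.

Finally, (13) follows from $u_i\le1$, $h_i\le n$, $h_i^2\ge u_ih_i=a_i$, and $(K^{-1})_{ii}\ge1$. □

In particular, $C\mapsto M_C$ is smooth into $\mathcal X$, and $\|\cdot\|_C$ is equivalent to the supremum norm, locally uniformly in $C$.

**Lemma 9.** *Let $K_{ij}=e^{-|z_i-z_j|^2}$ for $n$ distinct points of $\mathbb R^d$, and let $c_{\min}=\min_{i\ne j}|z_i-z_j|^2$. Then $K\succ0$ and $\|K^{-1}\|\le L_{n,d}(1+c_{\min}^{-(n-1)})$.*

*Proof.* Fix $i$ and translate so that $z_i=0$. For $\xi\in\mathbb R^n$ put $m_\alpha=\sum_j\xi_je^{-|z_j|^2}z_j^\alpha$. Expanding $e^{2z_j\cdot z_l}$ gives $\xi^\top K\xi=\sum_\alpha2^{|\alpha|}m_\alpha^2/\alpha!$. The polynomial

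$$\prod_{j\ne i}\Big(1-\frac{z\cdot z_j}{|z_j|^2}\Big)=\sum_{|\alpha|<n}p_\alpha z^\alpha$$

equals one at $z_i$ and zero at the other points. Hence $\xi_i=\sum p_\alpha m_\alpha$. Its coefficients satisfy $p_\alpha^2\lesssim1+c_{\min}^{-(n-1)}$. Apply Cauchy–Schwarz and sum over $i$. □

## B RECOVERY OF THE LAW

### B.1 Proof of Theorem 1, part 1

Rescale the points so that $\varepsilon=1$, and index them by $0,\dots,d$. At the uniform state put

$$f(C)=\tfrac12[M_C]_{0d}=h_0h_d(K^{-1})_{0d}-u_0u_dK_{0d}.$$

Let $\nu$ be the difference of the two laws. By hypothesis, $f$ integrates to zero against $\nu$ for every support. Since $\partial/\partial C_{ij}=-K_{ij}\,\partial/\partial K_{ij}$, Lemmas 8 and 9 show that every Mahalanobis cost satisfies

$$|\partial^\alpha f(C)|\le L_\alpha\big\{1+(\min_{i\neq j}C_{ij})^{-r_\alpha}\big\}\tag{14}$$

for some constants $L_\alpha,r_\alpha$.

**Step 1: the straight chain.** Put $C^0_{ij}=(i-j)^2$ and $f_0(C)=\exp(-\sum_{i=1}^dC_{i-1,i})$. Near $K=I$, the function $f$ is a convergent power series in the off-diagonal entries of $K$. By the Neumann series for $K^{-1}$, every monomial contains the edges of a walk from $0$ to $d$.

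At $C=tC^0$, the monomial $\prod K_{ij}^{m_{ij}}$ equals $\exp(-t\sum m_{ij}(i-j)^2)$. The integer $\sum m_{ij}(i-j)^2$ is at least $d$. Equality holds only for $K_{01}\cdots K_{d-1,d}=f_0$. The coefficient $\kappa$ of this monomial is $(-1)^d/(d+1)$ for $d\ge2$ and $-1$ for $d=1$, so it is nonzero. Differentiation in $C$ multiplies each monomial by a constant. Using the series for large $t$ and (14) for the remaining $t$, we obtain

$$|\partial^\alpha(f-\kappa f_0)(tC^0)|\le L'_\alpha(1+t^{-r_\alpha})\,e^{-(d+1)t}\qquad(t>0).\tag{15}$$

**Step 2: bending the chain.** Take $z_i-z_{i-1}=\sqrt t\,(1,w_i)$ with $w_i\in\mathbb R^{d-1}$, and write

$$G=c\begin{pmatrix}1&b^\top\\ b&H\end{pmatrix},\qquad c=G_{11}.$$

The cost is $tc\,(C^0+\Xi)$. Here, for $i<j$ and $W_{ij}=w_{i+1}+\dots+w_j$,

$$\Xi_{ij}=2(j-i)\,b\cdot W_{ij}+W_{ij}^\top HW_{ij}.$$

Let $\zeta$ list the entries of $b$, each with weight one, and the upper-triangular entries of $H$, each with weight two. Let $[\cdot]_N$ denote the part of degree $N$ in $w$. Then $[\Xi^\alpha]_N$ involves only monomials $\zeta^m$ of total weight $\operatorname{wt}(m)=N$.

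All off-diagonal costs are at least $t/\|G^{-1}\|$. By (14) and regularity, we may differentiate in $w$ under the integral. The degree-$N$ Taylor term at $w=0$ gives

$$\sum_{|\alpha|\le N}\frac1{\alpha!}\int(tc)^{|\alpha|}\,\partial^\alpha f(tcC^0)\,[\Xi^\alpha]_N\,d\nu=0\qquad(t>0).$$

Define

$$\Lambda_s(p)=\int c^{-s}p(\zeta)\,d\nu,\qquad \mu_\alpha(s)=\int_0^\infty t^{s+|\alpha|-1}\partial^\alpha f(tC^0)\,dt.$$

Regularity gives all moments of $c$, $1/c$, and $\zeta$. For large real $s$, multiply the preceding identity by $t^{s-1}$ and integrate. Fubini's theorem applies by (15) and yields an identity of polynomials in $w$:

$$\sum_{|\alpha|\le N}\frac{\mu_\alpha(s)}{\alpha!}\,\Lambda_s([\Xi^\alpha]_N)=0.\tag{16}$$

**Step 3: the system is injective for large $s$.** Write

$$\sum_i\Xi_{i-1,i}=2b\cdot\sum_iw_i+\Big\langle H,\sum_iw_iw_i^\top\Big\rangle=\zeta\cdot\sigma(w).$$

The $d$ points $w_i\in\mathbb R^{d-1}$ can have any mean and any positive definite covariance, as affine images of a simplex show. The range of $\sigma$ therefore has nonempty interior, and the polynomials $\sigma(w)^m$ are linearly independent. For $d=1$, only $N=0$ and the constant monomial occur.

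With $f$ replaced by $\kappa f_0$, the left side of (16) becomes

$$\kappa\sum_{\operatorname{wt}(m)=N}\frac{(-1)^{|m|}\,\Gamma(s+|m|)}{m!\,d^{\,s+|m|}}\,\Lambda_s(\zeta^m)\,\sigma(w)^m.\tag{17}$$

Fix $N$ and a norm on polynomials of degree $N$. Put $\lambda(s)=\max_{\operatorname{wt}(m)=N}|\Lambda_s(\zeta^m)|$. By linear independence, (17) has norm $\gtrsim\Gamma(s)d^{-s}\lambda(s)$. By (15), it differs from the left side of (16) by $\lesssim\Gamma(s+N)(d+1)^{-s}\lambda(s)$. These constants do not depend on large $s$. Therefore

$$\lambda(s)\ \lesssim\ (s+N)^N\Big(\frac d{d+1}\Big)^s\lambda(s),$$

which forces $\lambda(s)=0$ for all sufficiently large $s$.

**Step 4: moments.** Each function $s\mapsto\Lambda_s(\zeta^m)$ is entire, so it vanishes identically. Taking $s=-j$ for integers $j\ge|m|$ shows that $\nu$ annihilates every monomial in the entries of $G$. Since $\nu$ has bounded support, $\nu=0$. □

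### B.2 Proof of Theorem 1, parts 2 and 3

Let $\varphi\ne0$ be a real smooth function with compact support in the positive definite cone. Apply to it the real constant-coefficient differential operator whose symbol is a nonzero multiple of $\det S$, under the pairing $\operatorname{tr}(SG)$. The resulting function is nonzero, and its Fourier transform vanishes at every singular $S$, including $S=0$. Its positive and negative parts thus have equal mass. After normalization they are mutually singular laws whose characteristic functions agree on singular matrices.

On $n\le d$ points, any linear combination of the costs equals $\operatorname{tr}(SG)$ for some $S$ of rank at most $n-1<d$. The two random cost matrices consequently have the same law. This proves part 2.

Now assume $\operatorname{tr}G=d$. Apply part 1 inside each hyperplane. The restrictions of $G$ have regular laws, so $d$-point supports determine the law of $\operatorname{tr}(SG)$ for every singular symmetric $S$. If $S$ is any symmetric matrix and $\lambda$ is an eigenvalue, then

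$$\operatorname{tr}(SG)=\operatorname{tr}((S-\lambda I)G)+\lambda d.$$

The whole characteristic function is therefore determined.

For sharpness, repeat the construction on the slice $\operatorname{tr}G=d$, whose frequencies are traceless matrices. Replace the determinant by the discriminant $\prod_{i<j}(\lambda_i(S)-\lambda_j(S))^2$, a nonzero real homogeneous polynomial. On at most $d-1$ points, the relevant matrices $S$ have rank at most $d-2$. Their traceless parts have a repeated eigenvalue, so the discriminant vanishes on them. □

## C DRIFT AND INFORMATION

### C.1 Proof of Lemma 2

On the edge, $u$ is supported on $\{i,j\}$. Put $o=ku_iu_j$ and $r=k^{-2}-1$. The marginal equations read $u_i^2=p-o$ and $u_j^2=1-p-o$. Multiplying them gives $s=o+ro^2$, so $o=sy_s$. Also

$$h_i^2=(u_i+ku_j)^2=p+k^2(1-p)+(1-k^2)o.$$

Substitution in (1) yields

$$m(p)=(K^{-1})_{ii}\{p+k^2(1-p)\}-p+\omega o,$$

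which proves (4).

Put $q=\sqrt{1+4sr}$. Direct differentiation gives

$$\partial_ry_s=-\frac{4s}{q(1+q)^2}<0,\qquad \partial_r\log|\partial_ry_s|=-\frac1{2r}\Big(3-\frac2q-\frac1{q^2}\Big).$$

The first formula and the limits of $y_s$ at $r=0,\infty$ give the diffeomorphism. The second expression is strictly decreasing in $q$, hence in $s$. Thus $\chi'=\partial_ry_{3/16}/\partial_ry_{1/4}$ has a positive derivative in $r$. Since $y_{1/4}$ decreases in $r$, we get $\chi''<0$. □

### C.2 Proof of Theorem 3

Call the three terms on the right of (7) $b$, $v$, and $t$. If $t=\infty$, both sides are infinite, so assume $t<\infty$. Taylor expansion of $M$ on the ball and (13) outside it give $\delta\lesssim b+v+t$.

For the converse, (5) gives $\mathbb E\Phi(\widehat C)+|\mathbb E\psi_{ij}(\widehat C)|\lesssim\delta$. By (6),

$$\mathbb E\big[\omega_{ij}(\widehat C)\{y_{ij}(\widehat C)-y_{ij}^0\}^2\big]\lesssim\delta,\qquad v+\Pr(|Z|>r)\lesssim\delta.\tag{18}$$

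On the ball, $\psi_{ij}(\widehat C)=c_{ij}Z_{ij}+O(|Z|^2)$ with $c_{ij}\ne0$. Outside it, we use $\omega_{ij}\le2\operatorname{tr}K^{-1}$, Cauchy–Schwarz, and (18) to get $\mathbb E[|\psi_{ij}(\widehat C)|\mathbf 1_{|Z|>r}]\lesssim\sqrt{t\delta}$. Hence

$$b\lesssim\delta+\sqrt{t\delta}.$$

Evaluating (1) at the vertices gives

$$\operatorname{tr}K_X^{-1}=n+\tfrac\varepsilon2\sum_i[M_X(e_i)]_{ii}.$$

Therefore $|\mathbb E\operatorname{tr}K_{\widehat C}^{-1}-\operatorname{tr}K_C^{-1}|\lesssim\delta$. The ball contributes $O(b+v)$ to this difference. Its complement contributes $t-\operatorname{tr}K_C^{-1}\Pr(|Z|>r)$. It follows that $t\lesssim\delta+\sqrt{t\delta}$. Since $t$ is finite, $t\lesssim\delta$, and then $b\lesssim\delta$. All constants used are locally uniform in $C$.

Finally suppose $\overline M=\lambda M_C$. The second identity in (4) is linear in $M$, so $\mathbb E(\omega y_s)(\widehat C)=\lambda(\omega y_s)(C)$ for $0<s\le1/4$. Monotone convergence as $s\downarrow0$ gives the same identity for $\omega$. Thus $\mathbb E\Phi(\widehat C)=\lambda\Phi(C)=0$, and (6) gives $\widehat C=C$ almost surely. □

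### C.3 Proof of Theorem 4

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). Under the model assumptions of Section 4.1, every estimator sequence and every nonnegative loss $L$ with symmetric convex sublevel sets satisfy

$$\sup_{I\text{ finite}}\ \liminf_B\ \max_{h\in I}\ \mathbb E_{\vartheta_{B,h}}L\big(\sqrt B\,(\widehat C_B-C(\vartheta_{B,h}))\big)\ \ge\ \mathbb EL(\xi).\tag{19}$$

Here $\vartheta_{B,h}=\vartheta_\star+h/\sqrt B$ and $\xi\sim\mathcal N(0,\Sigma_\star)$. Randomization is covered by attaching an independent uniform variable to each observation.

**Positivity.** Form $\Phi(X)=\ell_0(M_X-M_{C^\star})$ at the reference $C^\star$. By (6), $\ell_0\ge0$ on $\mathcal T$ and $D^2\Phi(C^\star)\succ0$. Hence

$$\|\ell_0\|\,\gamma\ \ge\ \ell_0(\Omega)=\tfrac12\operatorname{tr}(\Sigma_\star D^2\Phi(C^\star))\ \gtrsim\ \operatorname{tr}\Sigma_\star.$$

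**Lower bound.** We may assume $\gamma>0$. Separating $\Omega+\mathcal T$ from the open ball of radius $\gamma$ gives a functional $\ell$ of norm one with $\ell\ge0$ on $\mathcal T$ and $\ell(\Omega)\ge\gamma$. The smooth function $\Psi(X)=\ell(M_X-M_{C^\star})$ is nonnegative and vanishes at $C^\star$. Its gradient there is zero, and $Q(Z)=\frac12D^2\Psi(C^\star)[Z,Z]$ is nonnegative. Also $\mathbb EQ(\xi)=\ell(\Omega)$.

Suppose the left side of (9) is a finite number $\gamma'$, and pass to a subsequence attaining it. Fix $h$, write $C=C(\vartheta_{B,h})$ and $Z=\widehat C_B-C$, and fix a small radius $r_0$. For $0<r\le r_0$, let $E=\{|Z|\le r\}$. Theorem 3 at radius $r$ gives

$$|\mathbb E[Z\mathbf 1_E]|+\Pr(E^c)=O_r(1/B).$$

At radius $r_0$ it gives $\mathbb E[|Z|^2\mathbf 1_E]\le c_0/B$ for large $B$, with $c_0$ independent of $r$ and $h$.

The ratio of $\|\cdot\|_C$ to $\|\cdot\|_{C^\star}$ tends to one uniformly. Using $\Psi\ge0$ on $E^c$ and Taylor expansion on $E$,

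$$\begin{aligned}\gamma'+o(1)&\ge B\{\mathbb E\Psi(\widehat C_B)-\Psi(C)\}\\ &\ge B\,D\Psi(C)\,\mathbb E[Z\mathbf 1_E]+B\,\mathbb E[Q(Z)\mathbf 1_E]-c_1(r+|C-C^\star|)-B\,\Psi(C)\Pr(E^c),\end{aligned}$$

where $c_1$ is independent of $r$ and $h$. The first and last terms tend to zero, since $D\Psi(C)\to0$ and $\Psi(C)\to0$. As $\Pr(E^c)\to0$, every $R>0$ satisfies

$$\mathbb E\min\{Q(\sqrt BZ),R\}\le\gamma'+c_1r+o(1).$$

Apply (19) with $L=\min\{Q,R\}$. Letting $r\downarrow0$ and $R\uparrow\infty$ gives $\gamma'\ge\mathbb EQ(\xi)\ge\gamma$.

**Attainment.** Let $\widetilde C_B$ satisfy (10). Taylor expansion gives, uniformly near $\vartheta_\star$,

$$B(\mathbb E_\vartheta M_{\widetilde C_B}-M_{C(\vartheta)})\to\mathcal R(\vartheta):=DM_{C(\vartheta)}[\beta(\vartheta)]+\tfrac12\sum_{p,q}\Sigma_{pq}(\vartheta)\,\partial_p\partial_qM_{C(\vartheta)}.$$

Difference quotients show that $\pm DM_{C^\star}[\beta]\in\mathcal T$ for every $\beta$. Hence $\mathcal R(\vartheta_\star)+\mathcal T=\Omega+\mathcal T$. Choose finitely many $\lambda_j\ge0$ and $X_j\in\mathcal C$ with

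$$\Big\|\mathcal R(\vartheta_\star)+\sum_j\lambda_j(M_{X_j}-M_{C^\star})\Big\|_{C^\star}<\gamma+\eta.$$

For large $B$, output $X_j$ with probability $\lambda_j/B$, independently of the data, and output $\widetilde C_B$ otherwise. The rescaled drift field converges uniformly to $\mathcal R(\vartheta)+\sum_j\lambda_j(M_{X_j}-M_{C(\vartheta)})$. This is continuous in $\vartheta$, so the bound holds on a small neighborhood. □

### C.4 Proof of Proposition 5

For $n=2$ we have $(K^{-1})_{11}=1/(1-k^2)$ and $\omega=2$. With $w(g)=(e^{2g/\varepsilon}-1)^{-1}$, Appendix C.1 gives

$$M_g(p)=\tfrac2\varepsilon\sqrt{w\,(w+4p(1-p))}\ (e_1-e_2)(e_1-e_2)^\top.$$

Write $w(g)=w^\star(1+\xi)$ and $\lambda=w^\star/(w^\star+4p(1-p))$, where $w^\star=w(g^\star)$. As $p$ varies, $\lambda$ covers $[\lambda_0,1]$ with $\lambda_0=e^{-2g^\star/\varepsilon}$. Identify each field with its ratio to $M_{g^\star}$. The norm becomes the supremum norm, and

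$$M_g=\sqrt{(1+\xi)(1+\lambda\xi)}=1+\tfrac{1+\lambda}2\xi-\tfrac{(1-\lambda)^2}8\xi^2+O(\xi^3),\qquad \xi'(g^\star)=-\frac{2}{\varepsilon(1-\lambda_0)}.$$

Let $\gamma_0$ be the right side of (11). The functional

$$\ell(N)=\frac{(1+\lambda_0)N|_{p=0}-2N|_{p=1/2}}{3+\lambda_0}$$

has norm one, and

$$\ell(M_g-M_{g^\star})=\frac{(\sqrt{1+\xi}-\sqrt{1+\lambda_0\xi})^2}{3+\lambda_0}=\frac{(g-g^\star)^2}{\varepsilon^2(3+\lambda_0)}+O(|g-g^\star|^3).$$

Thus $\ell\ge0$ on $\mathcal T$ and $\ell(\Omega)=\gamma_0$, which proves $\gamma\ge\gamma_0$.

For the reverse inequality, choose $\beta$ so that $\xi'(g^\star)\beta+\frac12\xi''(g^\star)\Sigma_\star=\gamma_0$. Then

$$\Omega+DM_{g^\star}[\beta]=\frac{\gamma_0}2\Big\{1+\lambda-(3+\lambda_0)\frac{(1-\lambda)^2}{(1-\lambda_0)^2}\Big\}.$$

This increases from $-\gamma_0$ to $\gamma_0$ on $[\lambda_0,1]$. Hence $\gamma\le\gamma_0$. □

## D TRAJECTORIES AND STATE-DEPENDENT COSTS

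### D.1 Proof of Theorem 6

Form $\Phi$ and $\psi=(\psi_{ij})_{i<j}$ at the reference $C^\star$. For a smooth function on $\mathcal C$, let $\|\cdot\|_{2,\mathcal K}$ be the maximum over $\mathcal K$ of the absolute values of its derivatives through order two. For a $C^1$ curve $x$, define

$$Y^{x,C}_t(X)=\int_0^tM_X(x_s)A_C(x_s)\dot x_s\,ds.$$

Let $\mathcal V_{x,C}$ be the span of the constants and the coordinates of the functions $Y_t^{x,C}$, $t\le T$. For a small $\eta$ fixed in Step 1, let $\mathcal O$ consist of the curves $x$ for which $\Phi$ and all $\psi_{ij}$ have $\|\cdot\|_{2,\mathcal K}$-distance less than $\eta$ from $\mathcal V_{x,C^\star}$.

A combination with fixed times and coefficients depends continuously on $(x,C)\in C^1\times\mathcal C$. Thus $\mathcal O$ is open, and the same times and coefficients work for all pairs near $(x,C^\star)$.

**Step 1: approximations retain quadratic growth.** Suppose $\widetilde\Phi,\widetilde\psi$ are within $\eta$ of $\Phi,\psi$, and $|C-C^\star|\le\eta$. The matrix $D\psi(C^\star)$ is diagonal and invertible, while $D\Phi(C^\star)=0$. For small $\eta$, the matrix $D\widetilde\psi(C)$ has a bounded inverse and $\alpha=D\widetilde\Phi(C)D\widetilde\psi(C)^{-1}=O(\eta)$. The function

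$$\Theta(X)=\widetilde\Phi(X)-\widetilde\Phi(C)-\alpha\{\widetilde\psi(X)-\widetilde\psi(C)\}$$

has zero value and gradient at $C$, and $\|\Theta-\Phi\|_{2,\mathcal K}=O(\eta)$.

By (6), $\Phi$ is strongly convex on a small ball about $C^\star$ and bounded away from zero on the rest of $\mathcal K$. We can therefore fix $\eta$ so that $\Theta(X)\gtrsim|X-C|^2$ on $\mathcal K$. Taking expectations of $\Theta$, and then expanding $\widetilde\psi$ to first order, gives

$$|\mathbb EZ|+\mathbb E|Z|^2\ \lesssim\ |\mathbb E\widetilde\Phi(\widehat C)-\widetilde\Phi(C)|+|\mathbb E\widetilde\psi(\widehat C)-\widetilde\psi(C)|,\qquad Z=\widehat C-C.\tag{20}$$

**Step 2: comparison of paths.** Suppose $x^{C^\star}\in\mathcal O$. For $C$ near $C^\star$, the path $x=x^C$ exists on $[0,T]$ and is close to $x^{C^\star}$ in $C^1$. Since $A_C(x_t)\dot x_t=-\nabla F_t(x_t)$,

$$\mathcal E_t:=\mathbb EY^{x,C}_t(\widehat C)-Y^{x,C}_t(C)=-\int_0^t(\overline M-M_C)(x_s)\nabla F_s(x_s)\,ds.$$

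Apply (20) with approximations in $\mathcal V_{x,C}$ having fixed coefficients. Together with Taylor expansion of $M$, it gives

$$\sup_t|\mathcal E_t|\asymp|\mathbb EZ|+\mathbb E|Z|^2.$$

Choose $\rho$ so that the closed $\rho$-tubes about these paths lie in one compact subset of $\Delta$. There the field $\bar v_t=-\overline M\nabla F_t$ has a Lipschitz constant $L$ independent of the $\mathcal K$-valued estimate. Until $\bar x$ leaves the tube,

$$\bar x_t-x_t=\mathcal E_t+\int_0^t\{\bar v_s(\bar x_s)-\bar v_s(x_s)\}\,ds.$$

Gronwall's inequality gives the upper bound in (12). If $\bar x$ stays in the tube, then $\sup|\mathcal E_t|\le(1+LT)\sup|\bar x_t-x_t|$, which gives the lower bound. If it leaves, the left side of (12) is $\rho$, and the lower bound holds because $\mathcal K$ is bounded.

**Step 3: a dense family of curves.** Fix $k\ge1$. Call $x\in C^k$ *rough* if there is a dense set of times at which $\xi\cdot x^{(k)}$ is nondifferentiable for every nonzero $\xi\in\mathbb R^n_0$.

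Rough curves are dense in $C^k$. To see this, add to a polynomial curve a small multiple of the $k$-fold integral of a Brownian path $W$ in $\mathbb R_0^n$. At each rational $t$, Blumenthal's zero–one law shows that $\sqrt m\,(W_{t+1/m}-W_t)$ almost surely visits every ball of a countable base infinitely often. Thus every nonzero projection of $W$ has unbounded difference quotients at $t$.

A rough curve has the following property for every smooth $R:\Delta\to\mathbb R^n_0$:

$$R(x_t)\cdot\dot x_t\equiv0\quad\Longrightarrow\quad R(x_t)\equiv0.\tag{21}$$

Indeed, differentiating the hypothesis $k-1$ times shows that $\phi(t)=R(x_t)\cdot x^{(k)}_t$ is a smooth function of $x_t,\dots,x_t^{(k-1)}$. Hence $\phi$ is $C^1$. Now

$$R(x_t)\cdot(x^{(k)}_s-x^{(k)}_t)=\phi(s)-\phi(t)-\{R(x_s)-R(x_t)\}\cdot x^{(k)}_s.$$

After division by $s-t$, the right side converges as $s\to t$. Roughness forces $R(x_t)=0$ at a dense set of times, and continuity gives (21).

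**Step 4: rough curves belong to $\mathcal O$.** Let $x$ be rough. Let $\Lambda$ be a linear functional, bounded for $\|\cdot\|_{2,\mathcal K}$, that annihilates $\mathcal V_{x,C^\star}$. Define $N(a)=\Lambda(X\mapsto M_X(a))$ entrywise. By Lemma 8 and compactness of $\mathcal K$, the field $N$ is analytic on $\Delta$ and continuous on $\overline\Delta$.

Differentiating $\Lambda(Y_t^{x,C^\star})=0$ in $t$ gives $N(x_t)A_{C^\star}(x_t)\dot x_t=0$. Apply (21) to each row of $NA_{C^\star}$. Since $A_{C^\star}$ is invertible on $\mathbb R_0^n$ and $N\mathbf 1=0$, we obtain $N(x_t)\equiv0$.

If a smooth scalar function vanishes along $x$, then (21) shows that its gradient does too. By induction, all derivatives of $N$ vanish along $x$. Analyticity gives $N=0$ on $\Delta$, and hence on $\overline\Delta$.

By (4) and (5), $\Lambda$ therefore annihilates $\Phi$ and all $\psi_{ij}$. The Hahn–Banach theorem shows that these functions have distance zero from $\mathcal V_{x,C^\star}$. Thus $x\in\mathcal O$. □

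### D.2 Proof of Proposition 7

Let $N$ be positive semidefinite with kernel $\mathbb R\mathbf 1$, and put

$$W=\tfrac\varepsilon2D^{-1/2}ND^{-1/2},\qquad R=(I+W^2/4)^{1/2}-W/2,\qquad \pi=D^{1/2}RD^{1/2}.$$

The matrix $R$ is the unique positive definite solution of $R^{-1}-R=W$. It fixes $\sqrt a$, because $W\sqrt a=0$. Thus $\pi$ is positive definite, has both marginals equal to $a$, and depends smoothly on $N$.

By (1), $N=M_C(a)$ exactly when $\pi$ is the self-plan of $C$. This requires all entries of $\pi$ to be positive, which is an open condition on $N$. When it holds, the unique such cost in $\mathcal C$ is

$$C_{ij}=-\varepsilon\log\frac{\pi_{ij}}{\sqrt{\pi_{ii}\pi_{jj}}}.$$

This formula is the required smooth inverse. □
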